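# The Interchange Heuristic for the Maximum Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the $k$-interchange ($k$-opt) heuristic for the symmetric traveling salesman problem with arbitrary real weights. For every $\epsilon>0$ there is $k=2^{O(1/\epsilon)}$ such that every $k$-optimal tour gains, over the average tour, at least $\frac23-\epsilon$ times what an optimal tour gains. With more than $k$ vertices the same holds against a maximum cycle cover, and for this comparison $\frac23$ is best possible. The heuristic therefore guarantees $\frac23-\epsilon$ of the maximum for nonnegative weights, and $\frac56-\epsilon$ for metric weights. We also prove that for nonnegative weights no fixed $k$ guarantees more than $\frac67$.

**Keywords:** Analysis of algorithms, maximum traveling salesman, local search.

## 1 Introduction

Let $G=(V,E)$ be a complete undirected graph on $n\ge4$ vertices, with a real weight $w(e)$ on each edge. We write $w(F)$ for the total weight of $F\subseteq E$. A *tour* is a Hamiltonian circuit, and a *cycle cover* is a set of edges that meets every vertex exactly twice. The maximum weight of a tour is denoted by $opt$, and that of a cycle cover by $cov$. The average weight of a tour is $avg=2w(E)/(n-1)$. Thus $avg\le opt\le cov$.

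A *$k$-interchange* turns a tour into another tour by replacing at most $k$ edges. A tour is *$k$-optimal* if no $k$-interchange increases its weight. Improving a tour until it is $k$-optimal [11] is a standard heuristic for the problem.

For nonnegative weights, Fisher, Nemhauser and Wolsey [4] proved a guarantee of $\frac12$ for 2-optimal tours, and of $\frac23$ for an algorithm that starts from a maximum cycle cover. The second approach has been improved repeatedly, to $\frac57-\epsilon$ by Hassin and Rubinstein [7] and eventually to $\frac45$ [3]. For metric weights it gives $\frac56$ [8] and $\frac78$ [9].

Much less is known about interchanges. A 2-optimal tour is at least as good as the average [5], and it lies in the better half of the range between the worst and the best tour [12]. Cycle covers reach the best third of this range [6]. For minimization, no fixed $k$ gives a constant ratio even in metric spaces [1], but for weights 1 and 2 Zhong [13] recently showed that the ratio tends to $\frac{11}{10}$ as $k$ grows. We know of no result showing that, for general weights, a larger $k$ improves the bounds of $\frac12$ in [4, 12].

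We prove that for every $\epsilon>0$ there is $k=2^{O(1/\epsilon)}$ such that every $k$-optimal tour $T$ satisfies

$$w(T)-avg\ \ge\ \left(\tfrac23-\epsilon\right)(opt-avg). \tag{1}$$

The weights are arbitrary, so (1) also applies to minimization after a change of sign. It raises both bounds of $\frac12$ to $\frac23-\epsilon$. When $n>k$ we may replace $opt$ by $cov$, and then no algorithm can guarantee a constant above $\frac23$. In the other direction, we show that no fixed $k$ guarantees more than $\frac67\,opt$ for nonnegative weights. These results do not improve the approximation ratio of [3], and they leave open the exact limiting ratio of the heuristic with respect to $opt$.

Note that (1) fails for $k=2$ with any positive constant. Let $n\ge10$ be even and let $T$ visit $\mathbb Z_n$ in order. Give the edge $\{v,v+2\}$ weight $(-1)^v$, and all other edges weight 0. Then $T$ is 2-optimal and $w(T)=avg=0$, while $opt\ge n/2-1$.

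Our starting point is Procedure *Delete* of [7], which removes about every third edge of a cycle cover at random. We use it only in the analysis. Each remaining path can be inserted into $T$ so that it depends on at most one other insertion, and such dependencies can be cut into pieces of bounded size at little cost. Cutting an exchange structure into short pieces is a standard device in local search; see, for example, [10]. We then apply many independent pieces together and close the tour at random.

## 2 The interchange

Fix $0<\epsilon<\frac23$ and let

$$d=\lceil 372/\epsilon\rceil,\qquad \eta=1/d,\qquad s=4d\,3^d,\qquad m=32sd^3,\qquad k=8sdm^2 .$$

Until Theorem 8 we assume $n>k$. Let $T$ be any tour and $\mathcal C$ a maximum cycle cover. We will construct a random $k$-interchange for $T$ and bound its expected gain.

Let $\delta(v)$ be the set of edges at $v$, and put $y_v=(w(\delta(v))-avg/2)/(n-2)$. Then $\sum_v y_v=avg/2$. Replacing $w(uv)$ by $w(uv)-y_u-y_v$ subtracts $avg$ from the weight of every cycle cover, and makes the total weight at each vertex zero. Until Theorem 8 we may therefore assume

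$$w(\delta(v))=0\quad\text{for all } v\in V. \tag{2}$$

In particular $w(E)=avg=0$ and $cov\ge0$. Write $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$, and let $\nu\ge 0$ be the maximum weight of a matching. The first lemma bounds all of our error terms.

**Lemma 1** *(a) If $\theta:E\to\mathbb R_{\ge0}$ has sum at most $D$ at each vertex, then $\sum_e\theta(e)w^+(e)\le2D\nu$.*

*(b) $\nu\le12\,cov$.*

**Proof:** (a) Build a matching greedily from the positive edges, heaviest first. Every positive edge shares a vertex with a chosen edge that is at least as heavy. The edges that meet a given chosen edge have total $\theta$-value at most $2D$.

(b) Let $M'$ be a matching with vertex set $S$, and let $E(S)$ be the set of edges inside $S$. Regard $(V,M')$ as $p=n-|M'|\ge n/2$ paths, where an isolated vertex is a path with two ends. The number of ends at $v$ is $h(v)=2-\mathbf 1_S(v)$.

Join the paths into a tour, in random order and with random orientations. Two ends of different paths are joined with probability $1/(2p-2)$. By (2), $\sum_{uv\in E}h(u)h(v)w(uv)=w(E(S))$. The expected weight of this tour gives

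$$cov\ \ge\ w(M')+\frac{w(E(S)\setminus M')}{2p-2}\ \ge\ w(M')-\frac{w^-(E(S))}{n-2}.$$

Now take a maximum weight matching consisting of positive edges, and put each of its edges in $M'$ independently with probability $\frac16$. A negative edge lies in $E(S)$ with probability at most $\frac1{36}$. By (a), $w^-(E)=w^+(E)\le2(n-1)\nu\le3(n-2)\nu$. Hence $cov\ge\nu/6-3\nu/36=\nu/12$. ■

Suppose that the vertices are numbered $1,\dots,n$ along $T$. The words *lower* and *higher* refer to this numbering. Each vertex $v$ has a *left slot*, occupied in $T$ by $\{v-1,v\}$, and a *right slot*, occupied by $\{v,v+1\}$, with indices modulo $n$. We insert edges into $T$ by means of *links*, which are of four kinds:

1. An empty link has no edges and uses one right slot.
2. An edge $uv$ may use the right slots of $u$ and $v$.
3. An edge $uv$ with $u<v$ may use the right slot of $u$ and the left slot of $v$.
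4. A path $u,z,v$ uses the right slots of $u$ and $v$, and both slots of $z$.

Every link uses between one and three right slots, and at most one left slot. A set of links is *compatible* if no slot is used twice.

**Lemma 2** *Let $A$ be the edges of a compatible set of links. Let $R\subseteq T$ contain $\{n,1\}$ and the tour edges of all the slots that these links use. Deleting $R$ from $T$ and adding $A$ gives $|R|-|A|$ vertex disjoint paths covering $V$.*

**Proof:** Each slot holds at most one edge, so all degrees are at most 2. Replace each link $u,z,v$ of the fourth kind by a single edge between the right slots of $u$ and $v$. This preserves cycles, because $z$ has no other edges.

In the resulting multigraph, an edge in the left slot of a vertex leads to a lower vertex. Indeed, it is either a tour edge other than $\{n,1\}$, or a link of the third kind. The lowest vertex of a cycle would violate this, so there are no cycles, and in particular no parallel edges. The number of paths follows by counting edges. ■

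The next lemma adapts *Delete* to the numbering.

**Lemma 3** *There is a random compatible set of edge disjoint links, with edges in $\mathcal C$, that uses every right slot and contains each edge of $\mathcal C$ with probability exactly $\frac23$.*

**Proof:** Call a path *good* if it can be split into compatible links that do not use the left slots of its ends. Paths with one or two edges are good. A good path stays good when it is extended at an end by a new vertex lower than that end, since the new edge can be a link of the third kind. In particular, a 3-edge path is good if one of its inner vertices is higher than both of its neighbors.

We choose vertex disjoint good paths in each cycle of $\mathcal C$. Let $l$ be the length of the cycle.

• $l\equiv0 \pmod 3$. Delete every third edge, choosing one of the three patterns at random.

• $l\equiv1 \pmod 3$. Let $z$ be the highest vertex, with neighbors $x$ and $y$. Treat the path $x,z,y$ as a single edge and proceed as in the first case. The only possible 3-edge path has $z$ as an inner vertex, so it is good.

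• $l\equiv2\pmod 3$, and the cycle has consecutive vertices $x',x,z,y,y'$ with $x'<x<z$. Contract $x,z,y$ to one vertex and choose a pattern as in the first case. If the contracted vertex is the middle of a path, use the good path $x',x,z,y,y'$. If $x'x$ is deleted, use $xz$ as a separate path and omit $zy$. If $yy'$ is deleted, use $zy$ as a separate path and omit $xz$. Each of $xz$ and $zy$ is used in two of the three patterns.

• $l\equiv2\pmod 3$, and there are no such vertices in either direction around the cycle. Then local maxima and minima alternate, so $l$ is even and $l\ge8$. Choose two local maxima at distance 4, and treat each like $z$ in the second case. The two resulting single edges have no common vertex, so no path of a pattern contains both.

Finally, add an empty link for every unused right slot. ■

Procedure *Piece*, given in Figure 1, selects a bounded part of these links.

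```
Piece
  input A numbering of V along T.
  returns A compatible set of links.
  begin
  Draw a set of links as in Lemma 3.
  Form a digraph on the links: a link that uses the left slot of v
    has an arc to the link that uses the right slot of v-1.
  % Out-degrees are at most 1. Each component has a core, which is
    a sink or a directed cycle. Depth means distance to the core. %
  Choose j uniformly from {1,...,d}.
  Cut the arc out of every link whose depth is j, j+d, j+2d, ...
  for every core that is a cycle of length l >= d:
      Cut floor(l/d) of its arcs, d apart, starting at a random arc.
      end for
  Call the remaining components clusters.   % There are at most n. %
  return each cluster with probability 1/n, and otherwise no links.
  end Piece
```

Figure 1: Procedure *Piece*

For the returned piece, let $A$ be the edges of its links and $R$ the tour edges of the slots it uses. Put $h(v)=|R\cap\delta(v)|-|A\cap\delta(v)|$. The edges of $A$ at $v$ occupy distinct slots, so $h(v)\ge0$.

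**Lemma 4** *For every numbering, $|R|\le s$. Moreover, for $f\in\mathcal C$, $e\in T$ and $v\in V$,*

$$\Pr[f\in A]=\frac2{3n},\qquad \frac1n\le\Pr[e\in R]\le\frac{1+\eta}n,\qquad \frac2{3n}\le \mathbb E\,h(v)\le\frac{2(1+3\eta)}{3n}.$$

**Proof:** In-degrees are at most 3. A cluster consists of fewer than $2d$ links together with trees of height less than $d$ rooted at them. It thus has at most $d\,3^d$ links, each using at most four slots. This gives $|R|\le s$.

The first probability follows from Lemma 3. The edge $e=\{v-1,v\}$ belongs to the set $R$ of the cluster that uses the right slot of $v-1$. It can belong to the set $R$ of only one other cluster, namely one that uses the left slot of $v$. This requires the corresponding arc to be cut, and each arc is cut with probability at most $\eta$. The bounds on $\mathbb E\,h(v)$ follow, since $v$ meets two edges of $T$ and two of $\mathcal C$. ■

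It remains to close the paths into a tour. Two ends created by the same piece are correlated, and the edge between them may have a very negative weight. The next lemma avoids such pairs while keeping the other pairs nearly uniform.

**Lemma 5** *Suppose that $p\ge8s+2$ vertex disjoint paths cover $V$, and that their $2p$ ends are divided into groups of size at most $2s$. The paths can be joined into a random tour so that ends in the same group are never joined, and any two ends are joined with probability at most $1/(2p-8s-6)$.*

**Proof:** Call a pairing of the ends *valid* if it produces a tour and has no pair within a group. Call two paths adjacent if no group contains ends of both. Each path is adjacent to at least $p-1-4s\ge p/2$ others. By Dirac's theorem [2], a graph on $p\ge3$ vertices with minimum degree at least $p/2$ is Hamiltonian. So a valid pairing exists, and we choose one uniformly.

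Write $\bar z$ for the other end of the path with end $z$. Fix ends $x,y$ and a valid pairing $\mu$ with $\mu(y)=x$, and put $x'=\mu(\bar y)$. Let $z$ be an end that is not on the paths of $x$, $y$ or $x'$. Exchange the positions in the tour of the paths of $y$ and $z$, so that the new pairs are

$$\{x,z\},\quad\{x',\bar z\},\quad\{y,\mu(z)\},\quad\{\bar y,\mu(\bar z)\}.$$

Each of these lies within a group for at most $2s$ choices of $z$. Hence at least $2p-6-8s$ choices give a valid pairing. The new pairing determines $z$, as the partner of $x$, and therefore determines $\mu$. So the number of valid pairings is at least $2p-8s-6$ times the number that join $x$ and $y$. ■

The interchange is given in Figure 2.

```
Interchange
  input A tour T.
  returns A tour T'.
  begin
  Choose an edge t of T uniformly. Number V along T so that t = {n,1}.
  Call Piece m times independently, obtaining (A_i, R_i), i = 1,...,m.
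  Accept if (i) no vertex meets two of the sets R_i, and
           (ii) the sum of |R_i| - |A_i| is at least (1-η)m/3 + 4s + 3.
  if the pieces are not accepted then return T.
  Delete t and R_1,...,R_m from T, and add A_1,...,A_m.
  Join the resulting paths into a tour T' as in Lemma 5.
  return T'.
  end Interchange
```

Figure 2: Procedure *Interchange*

By (i), the links of accepted pieces are compatible, so Lemma 2 applies. The groups for Lemma 5 are as follows. For $i\ge1$, group $i$ has $h_i(v)$ ends at $v$, where $h_i$ is the function $h$ of the $i$-th piece. If $t$ is in none of the sets $R_i$, its deletion creates two more ends, and these form group 0. By (ii), the number $p$ of paths satisfies $p\ge8s+2$ and

$$2p-8s-6\ \ge\ \tfrac23(1-\eta)m. \tag{3}$$

At most $ms+1\le k$ edges of $T$ are replaced.

**Lemma 6** *Conditioned on the numbering and on any one of the pieces, the probability of acceptance is at least $1-\eta$.*

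**Proof:** A set $R_j$ meets at most $2s$ vertices, and an independent piece meets any given vertex with probability at most $4/n$. So (i) fails with probability at most $\binom m2\,8s/n\le\eta/2$.

For the $m-1$ pieces that are not fixed, the variables $|R_j|-|A_j|$ are independent and lie in $[0,s]$. Their means lie in $[\frac13,\frac13+\eta]$, so their variances are at most $s$. The expectation of their sum exceeds the threshold in (ii) by at least $\eta m/3-4s-4\ge\eta m/4$. The fixed piece contributes a nonnegative amount. By Chebyshev's inequality, (ii) fails with probability at most $16s/(\eta^2m)=\eta/2$. ■

**Lemma 7** $\ \mathbb E\,[w(T')-w(T)]\ \ge\ \dfrac mn\left(\left(\tfrac23-\epsilon\right)cov-(1-\eta)\,w(T)\right).$

**Proof:** We consider three kinds of edges. All three contribute zero when the pieces are not accepted.

• *Edges of links.* By Lemmas 4 and 6, each edge of $\mathcal C$ is added in a link with probability between $(1-\eta)\frac{2m}{3n}$ and $\frac{2m}{3n}$. Apply Lemma 1(a) to the differences from the upper bound. The expected weight added is at least $\frac mn\left(\frac23cov-3\eta\nu\right)$.

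• *Deleted edges.* Each edge of $T$ is deleted with probability at least $(1-\eta)\frac mn$ and at most $(1+\eta)\frac mn+\frac1n\le(1+2\eta)\frac mn$. Apply Lemma 1(a) to the differences from the lower bound. The expected weight deleted is at most $\frac mn\left((1-\eta)w(T)+12\eta\nu\right)$.

• *Joining edges.* Let $\pi(uv)$ be the probability that $uv$ is used to join two paths, and put $\beta=\frac{2(1+3\eta)}{3n}$. Given the numbering, the pieces are independent and $\mathbb E\,h_i(v)\le\beta$. Also, a given vertex lies on $t$ with probability $2/n$. Hence the expected number of pairs of ends in different groups, one at $u$ and one at $v$, is at most

$$m(m-1)\beta^2+\frac{4m\beta}n\ \le\ \left(m\beta+\frac2n\right)^2\ \le\ \left(\frac{2m}{3n}\right)^2(1+4\eta)^2 .$$

By Lemma 5 and (3), and since $\eta\le\frac1{26}$,

$$\pi(uv)\ \le\ \frac{2m}{3n^2}\cdot\frac{(1+4\eta)^2}{1-\eta}\ \le\ \frac{2m}{3n^2}(1+10\eta)\ =:\ \Lambda .$$

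Every end is joined to some other end, so Lemmas 4 and 6 give $\sum_v\pi(uv)\ge(1-\eta)\frac{2m}{3n}$ for each $u$. Thus $\theta=\Lambda-\pi$ is nonnegative, and its sum at each vertex is at most $11\eta\cdot\frac{2m}{3n}\le8\eta\frac mn$. Since $w(E)=0$, Lemma 1(a) bounds the expected weight of the joining edges:

$$\sum_e\pi(e)w(e)=-\sum_e\theta(e)w(e)\ \ge\ -16\eta\nu\,\frac mn .$$

The three errors add up to $31\eta\nu\frac mn$. By Lemma 1(b), $31\eta\nu\le372\eta\,cov\le\epsilon\,cov$. ■

We now return to the original weights.

**Theorem 8** *Let $0<\epsilon<\frac23$ and let $k=2^{O(1/\epsilon)}$ be as above. For arbitrary real symmetric weights, every $k$-optimal tour $T$ satisfies (1). If $n>k$, then also*

$$w(T)-avg\ \ge\ \left(\tfrac23-\epsilon\right)(cov-avg). \tag{4}$$

*There are arbitrarily large instances in which no tour satisfies (4) with $\frac23$ in place of $\frac23-\epsilon$.*

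**Proof:** Let $n>k$. The normalization (2) affects neither $k$-optimality nor (4). Since $T$ is $k$-optimal, the left side of Lemma 7 is at most 0. Thus $(1-\eta)w(T)\ge(\frac23-\epsilon)cov\ge0$ for the normalized weights. This proves (4), and hence (1). If $n\le k$, a $k$-optimal tour is optimal, and (1) is immediate.

For the last claim, give weight 1 to the edges of $n/3\ge2$ disjoint triangles, and weight 0 to all other edges. Then $cov=n$, $opt=\frac23n$ and $avg>0$. ■

**Corollary 9** *With $k$ as in Theorem 8, let $T$ be $k$-optimal.*

*(a) If the weights are nonnegative, then $w(T)\ge(\frac23-\epsilon)\,opt$.*

*(b) If they also satisfy the triangle inequality, then $w(T)\ge(\frac56-\epsilon)\,opt$.*

*(c) For arbitrary weights, $w(T)-w_0\ge(\frac23-\epsilon)(opt-w_0)$, where $w_0$ is the minimum weight of a tour.*

**Proof:** Write (1) as $w(T)\ge(\frac23-\epsilon)opt+(\frac13+\epsilon)avg$. Parts (a) and (c) follow from $avg\ge0$ and $avg\ge w_0$, respectively. For (b), summing the triangle inequality over all intermediate vertices gives $n\,w(uv)\le w(\delta(u))+w(\delta(v))$. Summing this over an optimal tour gives $n\,opt\le4w(E)$, so $avg\ge opt/2$. ■

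## 3 An upper bound

The example in Theorem 8 limits every algorithm, because it compares tours with cycle covers. We now show that the heuristic also stays a constant factor away from $opt$.

**Theorem 10** *For every $k$ and every $r>\frac67$, there is an instance with weights in $\{0,1,2\}$ and a $k$-optimal tour $T$ with $w(T)<r\,opt$.*

**Proof:** Choose $g\ge2k$ and $q>g$. For $i\in\mathbb Z_q$ take a *block* of four vertices $a_i,b_i,c_i,d_i$, and set

$$w(a_ib_i)=w(c_id_i)=w(a_id_i)=2,\qquad w(b_ic_i)=w(d_ia_{i+1})=1 .$$

Let $T$ visit the blocks in order, each as $a_i,b_i,c_i,d_i$. Then $w(T)=6q$.

Let $\Gamma$ be the graph on the blocks formed by the positive edges between them. Initially it is a cycle of length $q$. We add further edges of weight 1, called *connectors*, that form a matching on the vertices $b_i,c_i$. As long as two unmatched such vertices lie in blocks at distance at least $g$ in $\Gamma$, we join them. All remaining edges get weight 0.

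Every cycle of $\Gamma$ has more than $g$ edges. At the end, the blocks with an unmatched $b_i$ or $c_i$ are within distance less than $g$ of each other. Degrees in $\Gamma$ are at most 4, so there are at most $4^g$ such blocks, and hence at least $q-4^g$ connectors.

The paths $b_i,a_i,d_i,c_i$ and the connectors together form disjoint paths and at most $q/g$ cycles. Deleting one connector from each cycle shows that $opt\ge7q-4^g-q/g$. Thus $w(T)<r\,opt$ if first $g$ and then $q$ are taken large enough.

It remains to show that $T$ is $k$-optimal. Let $T'$ result from a $k$-interchange. Each vertex has at most one positive edge leaving its block. Fix a block $a,b,c,d$. Let $x$ be the number of these edges that $T'$ uses at $a,d$, and $y$ the number it uses at $b,c$. Let $I$ be the weight of $T'$ inside the block, and put $\phi=I+(x+y)/2$. Then $w(T')$ is the sum of $\phi$ over all blocks. The number of positive edges leaving the block on which $T$ and $T'$ differ is $\Delta=2-x+y$.

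If $\Delta=0$, then $a$ has at most one edge of $T'$ inside the block, so $I\le5$ and $\phi\le6$. If $\Delta\ge1$, we claim that $I\le6-x$.

• $x=0$. The tour omits an edge of the cycle $a,b,c,d$, whose weight is 7. So $I\le6$.

• $x=1$. The tour omits an edge of weight 2 at $a$ or at $d$. So $I\le5$.

• $x=2$. Then $y\ge1$, and by symmetry we may assume that each of $a,b,d$ has at most one edge of $T'$ inside the block. If $ad\in T'$, then $I\le3$. Otherwise $T'$ contains at most one of $ab$ and $bc$, so $I\le4$.

Thus $\phi\le6+(\Delta/2-1)$ whenever $\Delta\ge1$. The tours differ in at most $2k\le g$ edges, so the edges of $\Gamma$ on which they differ form a forest. Its vertices are the blocks with $\Delta\ge1$, and their degrees are the numbers $\Delta$. The sum of $\Delta/2-1$ over these blocks is the number of edges of the forest minus its number of vertices, which is at most 0. Hence $w(T')\le6q=w(T)$. ■

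In this example $avg\le6$, so the constant in (1) cannot exceed $\frac67$ either. Adding 2 to every weight gives a metric instance, and an upper bound of $\frac{14}{15}$ for the metric case.

## 4 Concluding remarks

Lemma 7 holds for every tour, so a guarantee is reached without running the heuristic to a local optimum. Let $n>k$, start from a tour of at least average weight, and always apply the best $k$-interchange. While $w(T)-avg<(\frac23-2\epsilon)(cov-avg)$, each step gains at least $\epsilon m(cov-avg)/n$. Since $\epsilon m\ge1$, this can last for at most $n$ steps.

Our value of $k$ is far beyond those used in practice. Its exponential dependence on $1/\epsilon$ comes from cutting the trees in Procedure *Piece*. We do not know whether a polynomial dependence suffices, or what the smallest $k$ is for which (1) holds with some positive constant.

As $k$ grows, the worst-case ratio of $k$-optimal tours to $opt$ tends to a limit in $[\frac23,\frac67]$ for nonnegative weights, and in $[\frac56,\frac{14}{15}]$ for metric weights. Our proof never uses the connectivity of an optimal tour. By the last part of Theorem 8, any proof of a constant above $\frac23$ in (1) must use some property of tours that cycle covers lack.
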